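\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\tto}{\rightrightarrows}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\lin}{lin}

\begin{document}
\title{Infinite Compositions of Generalized Polyhedral\\ Convex Multifunctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the domain of a composition of infinitely many generalized polyhedral convex multifunctions, that is, the set of points at which an infinite trajectory starts. Suppose that the multifunctions differ only in their right-hand sides and that their common equations satisfy a stabilization condition, which is automatic for polyhedral convex multifunctions and for linear control systems in locally convex spaces. We prove, without any compactness assumption, that a point starting trajectories of every finite length starts an infinite one. Under the same assumptions, a discounted problem with a nonnegative polyhedral stage cost has a solution whenever its value is finite, and this value is the limit of the finite-horizon values. The proof rests on a characterization of the closed subspaces of $\R^{\N}$ whose sum with the nonnegative orthant is closed. When the coefficients vary arbitrarily but infinitely many of the spaces have dimension at most $k$, the passage to the infinite horizon fails at no more than $\max\{1,k-1\}$ stages, and this bound is sharp. Finally, for intermediate spaces of prescribed finite dimensions $k_n>d$, the possible domains in $\R^d$ are exactly the convex $F_\sigma$ sets if $\liminf k_n<\infty$, and exactly the convex analytic sets otherwise.
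\end{abstract}

\section{Introduction}

Finite systems of linear inequalities have been studied since Fourier. Thanks to the theorems of Farkas, Minkowski, and Weyl, one can project their solution sets, minimize linear functions over them, and pass to dual problems without compactness or qualification conditions; see \cite[Section~19]{Rock}. Bonnans and Shapiro \cite{BS} brought this theory to locally convex spaces by allowing a closed affine constraint in addition to finitely many inequalities. The resulting \emph{generalized polyhedral convex sets} were investigated further in \cite{LYY,LY}.

\medskip
Luan, Nam, and Yen \cite{LNY} developed the corresponding calculus of multifunctions. They showed that domains and compositions inherit polyhedral convexity, and inherit generalized polyhedral convexity under a closedness assumption. They also treated the existence of solutions and the lower semicontinuity of optimal value functions. These results concern finitely many operations. A dynamic model, however, consists of an infinite sequence of constraints $x_n\in F_n(x_{n-1})$. Its feasible initial points form the \emph{domain of the infinite composition}, and the finite calculus reaches this set when
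\begin{equation}\label{K}
\dom(\cdots\circ F_2\circ F_1)=\bigcap_{n\ge1}\dom(F_n\circ\cdots\circ F_1).
\end{equation}

For closed graphs and compact values, \eqref{K} is a form of K\"onig's lemma. In general it fails, and so does the convergence of finite-horizon optimal values \cite{Strauch}. The classical results on infinite-horizon feasibility, existence, and duality therefore assume compactness, bounds on the variables, or growth and regularity conditions; see \cite{Bertsekas,FW,Grinold,KG,RSB}. The question considered here is whether polyhedrality can replace these assumptions, as it does over a finite horizon.

\medskip
Our main result, Theorem~\ref{main}, gives an affirmative answer when the $F_n$ differ only in their right-hand sides and their equations satisfy a stabilization condition~(S). This condition holds for all polyhedral convex multifunctions and all linear control systems in locally convex spaces. The theorem is valid on finitely branching scenario trees as well. For a wide class of nonnegative costs, it yields the convergence of finite-horizon values and the attainment of finite infima. In particular, discounted linear programs with nonnegative variables, nonnegative costs, and causal convolution constraints have no duality gap. The key step is Theorem~\ref{crit}, which determines exactly when the consistency of all finite subsystems of a countable linear system implies its consistency for every right-hand side.

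If the coefficients vary with $n$, then \eqref{K} can fail even on the real line. Theorem~\ref{count} shows that at most $\max\{1,k-1\}$ stages are responsible, provided that infinitely many of the spaces have dimension at most $k$. Theorem~\ref{class} describes the possible domains when the spaces are finite-dimensional. They are $F_\sigma$ sets if the dimensions do not tend to infinity, and arbitrary convex analytic sets if they do, however slowly.

\medskip
A single polyhedral convex multifunction on $\R^k$ is known in program verification as a linear constraint loop. The distinction between the two sides of \eqref{K} for such loops is the subject of \cite[Section~6.5]{survey}, and their termination over the reals has recently been shown to be decidable \cite{loops1}; see also \cite{loops2}. We claim no priority for \eqref{K} in that special case. To our knowledge, the criterion of Theorem~\ref{crit} and the results for infinite-dimensional states, scenario trees, and varying coefficients are new. Two ingredients have classical origins. Our division of inequalities into free and non-free ones follows Tucker's analysis of finite systems \cite{Tucker}, and (S) is a version for linear relations of Grabiner's uniform descent \cite{Grabiner}.

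\medskip
Section~2 collects the tools we need. Section~3 deals with countable systems of inequalities. Domains of infinite compositions are studied in Section~4, and optimal value functions in Section~5. Section~6 characterizes the sets that arise as domains.

\medskip
Throughout, $X$, $Y$, $Z$, and $X_n$ are real locally convex Hausdorff topological vector spaces, and $\N=\{1,2,\ldots\}$. The space $\R^I$ carries the product topology and the coordinatewise order. We write $0^+C$ for the recession cone of a nonempty closed convex set $C$, and $\lin K=K\cap(-K)$ for a convex cone $K$.

\section{Preliminaries}

This section fixes the terminology and recalls several known facts.

\medskip
A set is \emph{generalized polyhedral convex} if it is the intersection of a closed affine subspace with finitely many closed half-spaces. It is \emph{polyhedral convex}, or a \emph{polyhedron}, if the affine subspace can be taken to be the whole space. The same terms apply to multifunctions through their graphs and to functions through their epigraphs. Thus $F\colon X\tto Y$ is generalized polyhedral convex when
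\begin{equation}\label{gph}
\gph F=\{(x,y)\mid A_1x+A_2y=z,\ a_j(x,y)\le\beta_j,\ j=1,\ldots,q\},
\end{equation}
where $A_1\colon X\to Z$, $A_2\colon Y\to Z$, and $a_j\colon X\times Y\to\R$ are continuous and linear. We call $z$ and $\beta_j$ the \emph{right-hand sides}. In the polyhedral case one can take $Z=\{0\}$. We write $F^{-1}(C)=\{x\mid F(x)\cap C\ne\emptyset\}$.

\begin{Theorem}[{\cite[Theorem~2.7]{LY}}]\label{rep}
A nonempty subset of $X$ is generalized polyhedral convex if and only if it is the sum of the convex hull of a finite set, a finitely generated convex cone, and a closed linear subspace.
\end{Theorem}

\begin{Lemma}\label{image}
Let $P\subset X$ be generalized polyhedral convex and let $G\colon X\to\R^k$ be linear. Then $G(P)$ is a polyhedron. If $P\ne\emptyset$, then $0^+G(P)=G(0^+P)$.
\end{Lemma}
\begin{proof}
Write $P=\{x\in L\mid a(x)\le\beta\}$, with $L$ affine and $a\colon X\to\R^q$ linear. Then $G(P)$ is the projection of the polyhedron $(G,a)(L)\cap\{(y,t)\mid t\le\beta\}$ in $\R^{k+q}$. The projection of a nonempty polyhedron is a polyhedron, and its recession cone is the projection of the recession cone.
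\end{proof}

The first assertion of the next lemma goes back to Toeplitz \cite{Toeplitz}. Recall that a linear mapping $G\colon\R^J\to\R^I$ is continuous exactly when each of its coordinates depends on finitely many variables.

\begin{Lemma}\label{toep}
A continuous linear mapping $G\colon\R^J\to\R^I$ sends closed linear subspaces to closed linear subspaces, and generalized polyhedral convex sets to closed sets.
\end{Lemma}
\begin{proof}
A closed subspace $V\subset\R^J$ is defined by homogeneous equations, each with finitely many unknowns. Let $s\in\overline{G(V)}$. The projection of $G(V)$ onto finitely many coordinates is closed, so every finite subsystem of the equations $c\in V$, $Gc=s$ is solvable. Hence the right-hand sides define a linear functional on the span of the rows. An extension of this functional to all finitely supported vectors is a solution of the whole system. The second assertion now follows from Theorem~\ref{rep}.
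\end{proof}

We also need the following special case of a refinement of Helly's theorem.

\begin{Lemma}[{\cite[Theorem~21.5]{Rock}}]\label{helly}
Let $P$ and $Q_1\supset Q_2\supset\cdots$ be polyhedra in $\R^k$ such that $P$ meets every $Q_N$. If $0^+P\cap\bigcap_N0^+Q_N\subset\bigcap_N\lin(0^+Q_N)$, then $P$ meets $\bigcap_NQ_N$.
\end{Lemma}

Given $F_n\colon X_{n-1}\tto X_n$ for $n\in\N$, put $F_{m,n}=F_n\circ\cdots\circ F_{m+1}$, with $F_{n,n}$ the identity. Let $D_m$ be the set of $x_m\in X_m$ for which there is a \emph{trajectory} $(x_n)_{n\ge m}$, meaning that $x_n\in F_n(x_{n-1})$ for all $n>m$. Let
\[
E_m=\bigcap_{n>m}\dom F_{m,n}.
\]
Then $D_m\subset E_m$, and \eqref{K} says that $D_0=E_0$. We always have $F_m^{-1}(E_m)\subset E_{m-1}$. We call stage $m$ \emph{exceptional} if this inclusion is strict. Choosing successors one at a time, we see that
\begin{equation}\label{tail}
D_m=E_m\quad\text{if no stage greater than $m$ is exceptional.}
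\end{equation}

\section{Countable Systems of Linear Inequalities}

In this section, $I$ is a countable set and $M$ is a closed linear subspace of $\R^I$. For $b\in\R^I$ we consider the system
\begin{equation}\label{sys}
s\in M,\qquad s_i\ge b_i\quad(i\in I).
\end{equation}
By Lemma~\ref{toep}, every countable system of linear inequalities with finitely many unknowns in each inequality has this form. We call \eqref{sys} \emph{finitely consistent} if any finitely many of its inequalities have a solution in $M$. This means that $b$ lies in the closure of $M-\R^I_+$.

For a finite set $S\subset I$, let $M_S=\{s\in M\mid s=0\text{ on }S\}$. An index $i$ is \emph{$S$-free} if for every finite $J\subset I$ there is $s\in M_S$ with $s\ge0$ on $J$ and $s_i>0$. Let $\Phi(S)$ be the set of $S$-free indices, and put $\Phi=\Phi(\emptyset)$. Thus $\Phi\setminus\Phi(S)$ consists of the inequalities that can be given arbitrarily large slack in finite subsystems, but not after the coordinates in $S$ have been fixed.

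\begin{Theorem}\label{crit}
The following statements are equivalent:
\begin{description}
\item{\rm(a)} For every $b\in\R^I$, the system \eqref{sys} has a solution if it is finitely consistent. In other words, $M+\R^I_+$ is closed.
\item{\rm(b)} The set $\Phi\setminus\Phi(S)$ is finite for every finite $S\subset I$.
\end{description}
\end{Theorem}
\begin{proof}
Both statements hold if $I$ is finite, so let $I=\N$.

(b) $\Longrightarrow$ (a). Let \eqref{sys} be finitely consistent. We first prove the following claim: \emph{for every finite $S$ there is $\bar s\in M$ such that the system $s\in\bar s+M_S$, $s\ge b$ is finitely consistent.}

Put $B=I\setminus\Phi$ and $T=\Phi\setminus\Phi(S)$. If $i\in B$, there is a finite set $J_i$ such that $s\in M$ and $s\ge0$ on $J_i$ imply $s_i\le0$. Farkas' lemma gives numbers $\lambda_{ij}\ge0$ with
\begin{equation}\label{farkas}
s_i=-\sum_{j\in J_i}\lambda_{ij}s_j\quad\text{for all }s\in M.
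\end{equation}
Let $u^n\in M$ satisfy the first $n$ inequalities. For $i\in B$ and large $n$, \eqref{farkas} yields
\[
b_i\le u^n_i\le-\sum_{j\in J_i}\lambda_{ij}b_j.
\]
Hence the restrictions $u^n|_B$ converge along a subsequence to some $\sigma\ge b|_B$. Since $T$ is finite, the set $P=\{s\in M\mid s\ge b\text{ on }T\}$ is generalized polyhedral convex and contains $u^n$ for large $n$. Its projection onto $\R^B$ is closed by Lemma~\ref{toep}. So there is $\bar s\in P$ with $\bar s|_B=\sigma$. This point satisfies all the inequalities indexed by $B\cup T=I\setminus\Phi(S)$.

Now let $J$ be finite. For each $i\in J\cap\Phi(S)$ choose $w^i\in M_S$ with $w^i\ge0$ on $J$ and $w^i_i>0$. For large $t$, the point $\bar s+t\sum_iw^i$ satisfies all the inequalities indexed by $J$. This proves the claim.

Property (b) passes from $M$ to $M_S$, because the $S'$-free indices for $M_S$ form the set $\Phi(S\cup S')$, and $\Phi(S)\subset\Phi$. Put $S_n=\{1,\ldots,n\}$, $S_0=\emptyset$, and $s^0=0$. For $n=1,2,\ldots$, apply the claim to the subspace $M_{S_{n-1}}$, the vector $b-s^{n-1}$, and the set $S_n$. We obtain $s^n\in s^{n-1}+M_{S_{n-1}}$ such that the system $s\in s^n+M_{S_n}$, $s\ge b$ is finitely consistent. In particular, $s^n\ge b$ on $S_n$. Each coordinate of $s^n$ is eventually constant. Since $M$ is closed, the limit solves \eqref{sys}.

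(a) $\Longrightarrow$ (b). Suppose that $i_1,i_2,\ldots$ are distinct elements of $\Phi\setminus\Phi(S)$. Farkas' lemma gives an identity of the form \eqref{farkas} for $s_{i_l}$ on $M_S$. On $M$, the same identity holds up to a linear combination of the coordinates in $S$. Hence there is $c_l>0$ such that
\[
s_{i_l}\le c_l\sum_{j\in S}|s_j|\quad\text{whenever }s\in M,\ s\ge0.
\]
Put $b_{i_l}=lc_l$, and $b_i=0$ for all other $i$. The system \eqref{sys} is finitely consistent because each $i_l$ belongs to $\Phi$. A solution would satisfy $\sum_{j\in S}|s_j|\ge l$ for all $l$, which is impossible.
\end{proof}

\section{Domains of Infinite Compositions}

We first treat multifunctions that differ only in their right-hand sides, and then turn to arbitrary coefficients.

\medskip
Let $Y=X$ in \eqref{gph}. Define $\Lambda(x)=\{y\mid A_1x+A_2y=0\}$ and the decreasing sequence of linear subspaces $U_n=\Lambda(0)\cap\dom\Lambda^n$. Our stabilization condition does not involve the inequalities:
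\begin{description}
\item{(S)} There is $\delta\in\N$ such that $U_n=U_\delta$ for all $n\ge\delta$.
\end{description}

\begin{Lemma}\label{S}
Condition {\rm(S)} holds if $\ker A_2$ has finite dimension or $\dom\Lambda$ has finite codimension. In particular, it holds if $A_2$ is surjective, and hence in the polyhedral case.
\end{Lemma}
\begin{proof}
The first case is clear, since $U_n\subset\ker A_2$. In the second, the increasing sequence of subspaces $\Lambda^n(0)+\dom\Lambda$ is constant from some index $\delta$ on. Let $n\ge\delta$ and $u\in U_n$. Take a finite trajectory $w_0=0$, $w_1=u,\ldots,w_{n+1}$ of $\Lambda$. Since $w_{n+1}\in\Lambda^n(0)+\dom\Lambda$, there is a trajectory $v_1=0,\ldots,v_{n+1}$ with $w_{n+1}-v_{n+1}\in\dom\Lambda$. The trajectory $(w_j-v_j)_{1\le j\le n+1}$ starts at $u$ and can be prolonged by one step. Thus $u\in U_{n+1}$.
\end{proof}

To include uncertain right-hand sides, we work on a tree $\T$ with root $o$ in which every node has at least one child and only finitely many. We write $|\nu|$ for the depth of a node, $\nu^-$ for its parent, and $\eta\succeq\nu$ if $\eta$ equals $\nu$ or descends from it. For $\nu\ne o$ let
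\begin{equation}\label{Fnu}
F_\nu(x)=\{y\in X\mid A_1x+A_2y=z_\nu,\ a_j(x,y)\le\beta_{\nu j},\ j=1,\ldots,q\},
\end{equation}
with arbitrary $z_\nu\in Z$ and $\beta_{\nu j}\in\R$. A \emph{trajectory from $x$} is a family $(x_\nu)_{\nu\in\T}$ with $x_o=x$ and $x_\nu\in F_\nu(x_{\nu^-})$ for $\nu\ne o$. A trajectory \emph{of depth $N$} is such a family indexed by the nodes with $|\nu|\le N$. Ordinary compositions correspond to $\T=\{0,1,2,\ldots\}$.

\begin{Theorem}\label{main}
Let the multifunctions $F_\nu$ be given by \eqref{Fnu}, and assume {\rm(S)}. If there are trajectories from $x$ of every finite depth, then there is a trajectory from $x$ on the whole tree. In particular, \eqref{K} holds for $\T=\{0,1,2,\ldots\}$.
\end{Theorem}
\begin{proof}
\emph{Step 1: the equations.} In this step we disregard the inequalities. We show that every solution of the equations of depth $N+\delta$ starting from $x$ agrees up to depth $N$ with a solution on the whole tree.

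Call a point \emph{extendable at $\nu$} if, with that point placed at $\nu$, the equations can be solved for any finite number of generations below $\nu$. Suppose that $u$ is extendable at $\nu^-$, that $A_1u+A_2y=z_\nu$, and that $y$ can be continued for $\delta$ generations below $\nu$. Then $y$ is extendable at $\nu$. Indeed, for $n\ge\delta$ there is $y'$ with $A_1u+A_2y'=z_\nu$ that can be continued for $n$ generations. Subtracting the two continuations along one branch gives $y-y'\in U_\delta=U_n$. Take a trajectory of $\Lambda$ with $n$ steps from $y-y'$ and add it to the continuation of $y'$ along every branch. The result continues $y$ for $n$ generations.

Since $x$ is extendable at $o$, induction shows that in a solution of depth $N+\delta$ all the points up to depth $N$ are extendable. The same observation shows that an extendable point has an extendable successor at every child. This proves the assertion.

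\emph{Step 2: reduction to \eqref{sys}.} By Step~1 there is a solution $(\bar x_\nu)$ of all the equations with $\bar x_o=x$. Let $H$ be the space of families $\omega=(\omega_\nu)$ with $\omega_o=0$ and $A_1\omega_{\nu^-}+A_2\omega_\nu=0$ for $\nu\ne o$. Put $I=(\T\setminus\{o\})\times\{1,\ldots,q\}$ and
\[
s(\omega)_{\nu j}=a_j(\omega_{\nu^-},\omega_\nu),\qquad M=s(H),\qquad
b_{\nu j}=a_j(\bar x_{\nu^-},\bar x_\nu)-\beta_{\nu j}.
\]
For $\omega\in H$, the family $\bar x-\omega$ is a trajectory exactly when $s(\omega)\ge b$. By Step~1 and the hypothesis, the system $s\in M$, $s\ge b$ is finitely consistent. It remains to verify that $M$ is closed and has property (b) of Theorem~\ref{crit}.

\emph{Step 3: $M$ is closed.} Let $W$ be the space of sequences $w=(w_n)_{n\ge0}$ with $w_0=0$ and $w_{n+1}\in\Lambda(w_n)$. The delay $\tau w=(0,w_0,w_1,\ldots)$ makes $W$ a module over the ring $\R[[\tau]]$ of formal power series, because each term of $\sum_nc_n\tau^nw$ is a finite sum. The mapping
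\[
h\colon W\to\R[[\tau]]^q,\qquad h(w)_j=\sum_{n\ge0}a_j(w_n,w_{n+1})\tau^n,
\]
is a module homomorphism. Since $\R[[\tau]]$ is Noetherian, $h(W)$ has finitely many generators $h(w^1),\ldots,h(w^p)$.

For $w\in W$ and $\nu\ne o$, define $w[\nu]\in H$ by $w[\nu]_\eta=w_{|\eta|-|\nu|+1}$ if $\eta\succeq\nu$, and $w[\nu]_\eta=0$ otherwise. For arbitrary real numbers $c_{\eta l}$, the sum $\sum_{\eta,l}c_{\eta l}\,w^l[\eta]$ is finite at each node and belongs to $H$. The images of these sums under $s$ form a subspace $M'\subset M$, which is closed by Lemma~\ref{toep}. If $h(w)=\sum_{l,n}\gamma_{ln}\tau^nh(w^l)$, then comparison of coefficients gives
\[
s(w[\nu])=s\Big(\sum_{l=1}^p\sum_{\eta\succeq\nu}\gamma_{l,|\eta|-|\nu|}\,w^l[\eta]\Big)\in M'.
\]

Suppose that $\omega\in H$ vanishes at all depths less than $n$. For each node $\nu$ of depth $n$, the values of $\omega$ along a branch through $\nu$, beginning at $\nu^-$, form a sequence $v^\nu\in W$. Then $\omega-\sum_{|\nu|=n}v^\nu[\nu]$ vanishes up to depth $n$. By induction, every $\omega\in H$ agrees up to any given depth with a finite sum of families $w[\nu]$. Hence $M\subset\overline{M'}=M'$, and $M$ is closed.

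\emph{Step 4: property {\rm(b)}.} Let $S\subset I$ be finite, with all its nodes of depth at most $m$. Fix $j$, and suppose that $(\nu,j)\in\Phi$ for some $\nu$. Put $n=|\nu|$. By restriction to a branch through $\nu$, for every $N$ we find $w\in W$ such that
\[
a_j(w_{n-1},w_n)>0,\qquad a_i(w_{t-1},w_t)\ge0\quad(1\le i\le q,\ 1\le t\le N).
\]
For $e\ge m$, define $\omega\in H$ by $\omega_\eta=(\tau^ew)_{|\eta|}$. Then $s(\omega)$ vanishes on $S$, is nonnegative up to depth $N$, and is positive at every $(\eta,j)$ with $|\eta|=n+e$. Since $N$ is arbitrary, all indices $(\eta,j)$ with $|\eta|\ge n+m$ are $S$-free. Only finitely many nodes have smaller depth, and there are only $q$ values of $j$. Thus $\Phi\setminus\Phi(S)$ is finite, and Theorem~\ref{crit} completes the proof.
\end{proof}

\begin{Corollary}\label{iter}
Let $F\colon X\tto X$ be given by \eqref{gph} and satisfy {\rm(S)}. Then $\bigcap_n\dom F^n$ is the set of points starting an infinite trajectory. If $F$ is polyhedral convex, this set is closed.
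\end{Corollary}
\begin{proof}
Apply Theorem~\ref{main}. In the polyhedral case each $\dom F^n$ is a polyhedron by \cite[Theorems~3.4 and~4.2]{LNY}.
\end{proof}

For linear systems with polyhedral constraints and finitely many disturbances, the next corollary removes the compactness assumption from the infinite-time reachability theorem of Bertsekas \cite{Bertsekas}. A \emph{strategy} chooses $u_n$ as a function of $d_0,\ldots,d_{n-1}$.

\begin{Corollary}
Consider $x_{n+1}=Ax_n+Bu_n+d_n$ with a given $x_0$, where $A\colon X\to X$ and $B\colon Y\to X$ are continuous and linear and $d_n$ ranges over a nonempty finite set. Let $P\subset X\times Y$ be a polyhedron. If for every $N$ some strategy ensures $(x_n,u_n)\in P$ for $n\le N$, then some strategy ensures this for all $n$.
\end{Corollary}
\begin{proof}
Use the states $(x,u)$, the equations $x'-Ax-Bu=z_\nu$, and the inequalities $(x',u')\in P$. Place the origin at the root and give the root a single child, with $z_\nu=x_0$. Give every other node one child for each disturbance $d$, with $z_\nu=d$. Here $A_2$ is surjective, so Theorem~\ref{main} applies.
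\end{proof}

Two questions are natural at this point: \emph{Is closed convexity of the graph enough in Corollary~\ref{iter}? Can {\rm(S)} be dropped?} Both answers are negative.

\begin{Example}
For $(t,r,v)\in\R^3$ with $t\ge0$, let
\[
F(t,r,v)=\big\{(0,r',v')\ \big|\ v'\ge0,\ 0\le r'\le r-1+\sqrt{tv'}\big\},
\]
and let $F$ be empty elsewhere. The graph is closed and convex. From $(1,0,0)$ one can choose any $r_1\ge0$, after which $0\le r_{n+1}\le r_n-1$. There are trajectories of every finite length, but no infinite one.
\end{Example}

\begin{Proposition}\label{nec}
Let $X$ be a Banach space. Suppose that the subspaces $U_n$ are closed and that {\rm(S)} fails. Then there is a continuous linear functional $f$ such that the first conclusion of Corollary~\ref{iter} fails for the multifunction on $X\times\R$ given by
\[
F(x,t)=\{(y,t')\mid A_1x+A_2y=0,\ f(y)+t\ge1\}.
\]
\end{Proposition}
\begin{proof}
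Let $U=\bigcap_nU_n$. Each annihilator $U_n^\perp$ is a proper closed subspace of $U^\perp$. By Baire's theorem there is $f$ that vanishes on $U$ but on no $U_n$. Since $t'$ is unrestricted, the inequality matters only at the first step. Hence $(0,0)\in\dom F^n$ for all $n$. An infinite trajectory from $(0,0)$ would have $x_1\in U$ and $f(x_1)\ge1$.
\end{proof}

This situation occurs in $X=\ell_2(\{(n,j)\mid0\le j\le n\})$ with the equations $y_{n,j+1}=x_{n,j}$ for $j<n$ and $x_{n,n}=0$. There $U_m$ is the closed span of the unit vectors $e_{n,0}$ with $n\ge m$, and $A_2$ has closed range. So the closedness assumption of \cite[Theorem~3.1]{LNY} cannot replace (S).

\medskip
We now let all the coefficients vary. No condition on the equations and no bound on the number of inequalities is needed.

\begin{Theorem}\label{count}
Let $F_n\colon X_{n-1}\tto X_n$, $n\in\N$, be generalized polyhedral convex, and suppose that $\dim X_n\le k$ for infinitely many $n$, where $k\in\N$. Then at most $\max\{1,k-1\}$ stages are exceptional. Consequently, $D_m=E_m$ and $D_0=F_{0,m}^{-1}(E_m)$ for all large $m$.
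\end{Theorem}
\begin{proof}
Let $m_1<\cdots<m_r$ be exceptional stages, and fix $n\ge m_r$ with $\dim X_n\le k$. By Lemma~\ref{image}, the sets $C_N=\dom F_{n,N}$, $N>n$, form a decreasing sequence of polyhedra. They are nonempty because $E_{m_1-1}\ne\emptyset$. For $m\le n$, let $R_m\subset X_n$ be the set reached from $0\in X_m$ when all right-hand sides are replaced by zero. Then $R_0\supset\cdots\supset R_n$. By Lemma~\ref{image}, every nonempty value of $F_{m,n}$ is a polyhedron with recession cone $R_m$. The subspaces
\[
L_m=\bigcap_{N>n}\lin(0^+C_N-R_m)
\]
also decrease with $m$.

Let $m\le n$ be exceptional and $x\in E_{m-1}\setminus F_m^{-1}(E_m)$. Put $P=F_{m-1,n}(x)$ and $Q_N=C_N-R_m$. The set $P$ meets every $C_N$, and hence every $Q_N$. However,
\begin{equation}\label{empty}
P\cap\bigcap_NQ_N=\emptyset.
\end{equation}
Indeed, suppose that $y$ belongs to this intersection. Choose $x'\in F_m(x)$ with $y\in F_{m,n}(x')$. Then $F_{m,n}(x')$ contains $y+R_m$, which meets every $C_N$. Thus $x'\in E_m$, contrary to the choice of $x$.

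By Lemma~\ref{helly}, there is $v\in R_m'\setminus L_m$, where $R_m'=R_{m-1}\cap\bigcap_N(0^+C_N-R_m)$. For every $N$, both $v$ and $-v$ lie in $0^+C_N-R_{m-1}$. So $v\in L_{m-1}$, and $L_{m-1}\ne L_m$. It follows that $r\le k$.

It remains to exclude $r=k\ge2$. In that case $L_{m_1}$ is a hyperplane $\ker\ell$ of $X_n$. Take $m=m_1$ above. Then $Q_N=\ell^{-1}(J_N)$ for closed intervals $J_N$. Choose $x''\in E_{m_2-1}$ and write $F_{m_2-1,n}(x'')=\Pi+R_{m_2-1}$ with $\Pi$ compact. This set meets every $C_N$, and $R_{m_2-1}\subset R_{m_1}$. Hence $\Pi$ meets every $Q_N$, and there is a point $t\in\bigcap_NJ_N$. The closed interval $\ell(P)$ meets every $J_N$, so its point nearest to $t$ lies in every $J_N$. This contradicts \eqref{empty}.

The last assertion follows from \eqref{tail}.
\end{proof}

\begin{Example}
The bound is attained for every $k$. For $k=1$, let $F_1(x)=\R$ and $F_n(x)=\{x\}\cap[n,\infty)$ for $n\ge2$. Then $E_0=\R$ and $E_1=\emptyset$.

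For $k\ge2$, let $X_n=\R^k$, with coordinates $x^1,\ldots,x^k$. For $n<k$, put $F_n(x)=\{y\mid y^i=x^i\text{ for }i\le n\}$. For $n\ge k$, put $F_n(x)=\{x\}$ if $x^1\ge0$ and $x^{i+1}\ge nx^i$ for all $i<k$, and $F_n(x)=\emptyset$ otherwise. Then
\[
E_m=\{x\mid x^i=0\text{ for }i\le m,\ x^{m+1}\ge0\}\qquad(0\le m<k).
\]
For $1\le m<k$, the $m$th unit vector lies in $E_{m-1}$ but not in $F_m^{-1}(E_m)$.
\end{Example}

\section{Optimal Value Functions over an Infinite Horizon}

Here we obtain infinite-horizon counterparts of the results on solutions and optimal value functions in \cite[Section~4]{LNY}.

\medskip
Return to the setting of \eqref{Fnu}. Fix a continuous linear mapping $G\colon X\times X\to\R^r$, and consider stage costs
\begin{equation}\label{cost}
\varphi_\nu(x,y)=\inf\{g_\nu(t)\mid G(x,y)\le t\},
\end{equation}
where each $g_\nu\colon\R^r\to[0,\infty]$ has compact sublevel sets. The sublevel sets of $\varphi_\nu$ may be unbounded. For any weights $\pi_\nu>0$, such as discount factors multiplied by probabilities, this class contains the following costs.
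\begin{itemize}
\item The polyhedral costs $\pi_\nu\max\{0,G_1+\gamma_1,\ldots,G_r+\gamma_r\}$. Take $g_\nu(\theta-\gamma_1,\ldots,\theta-\gamma_r)=\pi_\nu\theta$ for $\theta\ge0$, and $g_\nu=\infty$ elsewhere.
\item The quadratic costs $\pi_\nu\|C(x,y)\|^2$, with $C$ a continuous linear mapping into a Euclidean space. Take $G=(C,-C)$, $g_\nu(t,-t)=\pi_\nu\|t\|^2$, and $g_\nu=\infty$ elsewhere.
\end{itemize}
Let $\mu(x)$ be the infimum of $\sum_{\nu\ne o}\varphi_\nu(x_{\nu^-},x_\nu)$ over all trajectories from $x$. Let $\mu_N(x)$ be the corresponding infimum for depth $N$. As usual, $\inf\emptyset=\infty$.

\begin{Theorem}\label{value}
Assume \eqref{Fnu}, {\rm(S)}, and \eqref{cost}. Then $\mu_N(x)$ increases to $\mu(x)$ for every $x\in X$. If $\mu(x)$ is finite, there is an optimal trajectory from $x$.
\end{Theorem}
\begin{proof}
Since the costs are nonnegative, $\mu_N(x)$ increases to some $v\le\mu(x)$. Suppose that $v<\infty$. For each $N$, choose a trajectory $(x^N_\nu)$ of depth $N$ and vectors $t^N_\nu\ge G(x^N_{\nu^-},x^N_\nu)$ such that
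\[
\sum_{1\le|\nu|\le N}g_\nu(t^N_\nu)\le v+1/N.
\]
Along a diagonal subsequence, $t^N_\nu\to t_\nu$ for every $\nu$. The functions $g_\nu$ are nonnegative and lower semicontinuous, so $\sum_\nu g_\nu(t_\nu)\le v$.

Fix $n$. Consider the families $(t'_\nu)_{1\le|\nu|\le n}$ for which some trajectory of depth $n$ from $x$ satisfies $G(x_{\nu^-},x_\nu)\le t'_\nu$. By Lemma~\ref{image} they form a polyhedron, which therefore contains the limit $(t_\nu)_{1\le|\nu|\le n}$. Add the inequalities $G(x,y)\le t_\nu$ to \eqref{Fnu}. The new system has trajectories of every finite depth, and only its right-hand sides depend on $\nu$. Theorem~\ref{main} gives a trajectory on the whole tree, and its cost is at most $v$.
\end{proof}

\begin{Corollary}
Let $F\colon X\tto X$ be given by \eqref{gph} and satisfy {\rm(S)}. Let $\varphi\ge0$ be a maximum of finitely many continuous affine functions, and let $\alpha>0$. Then the iterates
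\[
\mu_0=0,\qquad\mu_{N+1}(x)=\inf\{\varphi(x,y)+\alpha\mu_N(y)\mid y\in F(x)\}
\]
increase to the infimum $\mu(x)$ of $\sum_{n\ge0}\alpha^n\varphi(x_n,x_{n+1})$ over the trajectories from $x$. This infimum is attained when finite. If $F$ is polyhedral convex, then $\mu$ is lower semicontinuous.
\end{Corollary}
\begin{proof}
The iterates are the finite-horizon values, so Theorem~\ref{value} applies. In the polyhedral case each $\mu_N$ is polyhedral convex by \cite[Theorem~4.8]{LNY}, and their supremum is lower semicontinuous.
\end{proof}

The next result has finite-dimensional decisions but unlimited memory. Its proof uses a state space that is not normable.

\begin{Corollary}
Let $H_0,H_1,\ldots$ be arbitrary $q\times p$ matrices, and let $b_n\in\R^q$, $c\in\R^p_+$, and $\pi_n>0$. Then the problems
\begin{align*}
&\text{minimize }\sum_{n\ge1}\pi_n\langle c,u_n\rangle&&\text{subject to }\ u_n\ge0,\quad\sum_{j=1}^nH_{n-j}u_j\ge b_n\quad(n\in\N),\\
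&\text{maximize }\sum_{n\ge1}\langle b_n,y_n\rangle&&\text{subject to }\ y_j\ge0,\quad\sum_{n\ge j}H_{n-j}^{\top}y_n\le\pi_jc\quad(j\in\N),
\end{align*}
where only finitely many $y_n$ may be nonzero, have the same value in $[0,\infty]$. The first problem has a solution if this value is finite.
\end{Corollary}
\begin{proof}
Let $X$ consist of the pairs $(\xi,u)$, where $\xi=(\xi(l))_{l\ge0}$ is a sequence in $\R^q$ and $u\in\R^p$, with the product topology. Define $F_n$ by
\[
\xi'(l)=\xi(l+1)+H_lu'\quad(l\ge0),\qquad u'\ge0,\qquad\xi'(0)\ge b_n.
\]
The mapping $A_2$ is surjective. Along a trajectory from the origin, $\xi_n(0)=\sum_{j=1}^nH_{n-j}u_j$. Hence the first problem has the value $\mu(0)$ for the costs $\pi_n\max\{0,\langle c,u'\rangle\}$. Since $y=0$ is feasible, finite linear programming duality shows that $\mu_N(0)$ is the value of the second problem restricted to $y_n=0$ for $n>N$. Now apply Theorem~\ref{value}.
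\end{proof}

Finally, let $F_n\colon X_{n-1}\tto X_n$ and $\varphi_n\colon X_{n-1}\times X_n\to[0,\infty]$ be generalized polyhedral convex. Let $v_{m,N}(x)$ be the infimum of $\sum_{n=m+1}^N\varphi_n(x_{n-1},x_n)$ over the finite trajectories with $x_m=x$, and put $v_m=\sup_Nv_{m,N}$.

\begin{Theorem}
Suppose that $\dim X_n\le k$ for infinitely many $n$, where $k\in\N$. Then for all but at most $k$ values of $m$,
\[
v_{m-1}(x)=\inf\{\varphi_m(x,y)+v_m(y)\mid y\in F_m(x)\}\quad\text{for all }x\in X_{m-1},
\]
with the infimum attained when finite. For all large $m$, the function $v_m$ is the optimal value function of the infinite-horizon problem starting at time $m$, and that problem has a solution wherever $v_m$ is finite.
\end{Theorem}
\begin{proof}
The multifunctions
\[
\widetilde F_n(x,t)=\{(y,t')\mid y\in F_n(x),\ t'\ge0,\ \varphi_n(x,y)\le t-t'\}
\]
are generalized polyhedral convex. A point $(x,t)$ starts a finite or infinite trajectory of this system exactly when $x$ starts a trajectory of the same length with cost at most $t$. For a fixed $x$ and a finite horizon, these numbers $t$ form a closed set by Lemma~\ref{image}. Hence $\dom\widetilde F_{m,N}=\epi v_{m,N}$, and the corresponding set $\widetilde E_m$ equals $\epi v_m$. Both assertions follow from Theorem~\ref{count} with $k+1$ in place of $k$.
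\end{proof}

\section{Convex Sets Arising as Domains}

Theorem~\ref{count} leads to one more question: \emph{Which sets are domains of infinite compositions, and what happens without a bound on the dimensions?} We answer it for finite-dimensional spaces.

\medskip
A subset of $\R^d$ is \emph{analytic} if it is empty or a continuous image of $\N^{\N}$; see \cite{Kechris}. We use the standard fact that an integrable random vector with values in a convex set $D\subset\R^d$ has its mean in $D$. Otherwise, separation would place the vector almost surely in a hyperplane through its mean, and induction on $d$ would give a contradiction.

\begin{Theorem}\label{class}
Let $k_0=d$, and let $k_n>d$ be integers for $n\in\N$. The domains $D_0$ of the infinite compositions of polyhedral convex multifunctions $F_n\colon\R^{k_{n-1}}\tto\R^{k_n}$ are
\begin{description}
\item{\rm(a)} exactly the convex $F_\sigma$ subsets of $\R^d$, if $\liminf k_n<\infty$;
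\item{\rm(b)} exactly the convex analytic subsets of $\R^d$, if $k_n\to\infty$.
\end{description}
\end{Theorem}
\begin{proof}
The trajectories form a closed convex subset of the Polish space $\prod_n\R^{k_n}$, so $D_0$ is convex and analytic. In case (a), Theorem~\ref{count} shows that $D_0$ is the projection of the closed finite-dimensional set $\gph F_{0,m}\cap(\R^d\times E_m)$ for some $m$. Hence it is $\sigma$-compact.

For the converse, let $D$ be a nonempty set of the stated kind; the empty set is trivial. It suffices to represent $D$ as the projection onto the first $d$ coordinates of a closed convex set $\Gamma$, lying in $\R^{d+1}$ in case (a) and in $\R^{\N}$ in case (b). Indeed, by separation and the Lindel\"of property, $\Gamma$ is then defined by a sequence of linear inequalities, each involving finitely many coordinates. Put $\kappa_0=d$. For $n\ge1$, put $\kappa_n=d+1$ in case (a) and $\kappa_n=\min_{j\ge n}k_j$ in case (b). Let $F_n(x)$ consist of the points $y\in\R^{k_n}$ that share their first $\kappa_{n-1}$ coordinates with $x$ and satisfy those of the first $n$ inequalities that involve only the first $\kappa_n$ coordinates. Then $D_0$ is the projection of $\Gamma$.

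(a) Write $D=\bigcup_jK_j$ with $K_j$ nonempty, compact, and convex. Put $r_j=j(1+\max_{y\in K_j}\|y\|)$, and let $\Gamma$ be the closed convex hull of $\bigcup_j(K_j\times\{r_j\})$. Its projection contains $D$. A point $(x,t)\in\Gamma$ is a limit of convex combinations $\sum_j\lambda^l_j(y^l_j,r_j)$ with $y^l_j\in K_j$ and $\sum_j\lambda^l_jr_j\le t+1$. Thus
\[
\sum_{j>J}\lambda^l_j(1+\|y^l_j\|)\le(t+1)/J\quad\text{for all }l\text{ and }J.
\]
Passing to a diagonal subsequence, we get an absolutely convergent representation $x=\sum_j\lambda_jy_j$ with $y_j\in K_j$, $\lambda_j\ge0$, and $\sum_j\lambda_j=1$. Hence $x\in D$.

(b) Let $D=f(\N^{\N})$ with $f$ continuous. For each finite sequence $\sigma$ of positive integers, introduce variables $p_\sigma\ge0$ and $t_\sigma$ subject to
\begin{equation}\label{flow}
p_\emptyset=1,\qquad0\le p_\sigma-\sum_{j=1}^np_{\sigma j}\le\frac{t_\sigma}{n}\quad(n\in\N).
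\end{equation}
These conditions imply $p_\sigma=\sum_jp_{\sigma j}$. So there is a unique Borel probability measure $P$ on $\N^{\N}$ giving mass $p_\sigma$ to the cylinder determined by $\sigma$. Let $\Gamma$ be the set of all $(x,t,(p_\sigma),(t_\sigma))$ that satisfy \eqref{flow} and
\[
\int\|f\|^2\,dP\le t,\qquad x=\int f\,dP.
\]
This set is convex, since $P$ depends affinely on $(p_\sigma)$. Its projection is contained in $D$, since $f$ takes its values in $D$. The projection also contains $D$, because every Dirac measure satisfies \eqref{flow} for suitable $t_\sigma$.

To see that $\Gamma$ is closed, take a convergent sequence in $\Gamma$, with measures $P_l$. Its limit satisfies \eqref{flow} and so defines a measure $P$. Every open set $O\subset\N^{\N}$ is a disjoint union of cylinders, which gives $\liminf_lP_l(O)\ge P(O)$. Hence $P_l\to P$ weakly. The bound on the second moment passes to the limit. It also makes $f$ uniformly integrable with respect to the measures $P_l$, so the means converge; see \cite[Theorems~2.1, 3.4, and~3.5]{Bill}. Thus the limit belongs to $\Gamma$.
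\end{proof}

\begin{Example}
Let $D\subset\R^2$ be the union of the open unit disc and an analytic non-Borel subset of the unit circle. This set is convex and analytic. By Theorem~\ref{class}, it is the domain of an infinite composition of polyhedral convex multifunctions for any dimensions $k_n\ge3$ tending to infinity, although every finite composition has a polyhedral domain. By the same theorem, this is impossible if the dimensions have a bounded subsequence.
\end{Example}

\end{document}
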